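# Epistemic Logic for the Telephone Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper studies knowledge in the Telephone game, in which each party changes at most one letter of a finite word. Fix any alphabet with at least two letters, and let the word length and the atomic properties of words be arbitrary. We show that two additional axioms turn the Kane–Naumov logic of communication chains into a sound, complete, and decidable system for this game. Exponentially long words suffice for counterexamples and are sometimes necessary. Once common knowledge is added, the valid formulas are not recursively enumerable.

## 1. INTRODUCTION

In the Telephone game, a word travels along a line of parties, each of whom may change one letter of it. For instance, channels 0, 1, and 2 might carry the words *cold*, *cord*, and *card*. Kane and Naumov [7] use this game to introduce their logic of communication chains, in which $\Box_k\varphi$ means that $\varphi$ can be inferred from the message on channel $k$.

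Let $p$ be a property of words, and let $p_k$ say that the word on channel $k$ has this property. Kane and Naumov notice that formulas such as

$$\Box_1p_0\to\Box_1p_2 \tag{1}$$

hold in the game because its runs can be reversed. They set these formulas aside and axiomatize the principles shared by all protocols. The game has other principles of its own, for example

$$\Box_0p_1\to p_0, \tag{2}$$

$$\Box_0p_2\leftrightarrow\Box_0\Box_1p_0. \tag{3}$$

We ask for the full list: *what is the epistemic logic of the Telephone game itself?*

Formulas (1)–(3) use very little about words. They need only that all parties follow the same rule, that a change can be undone, and that a word may be left unchanged. The next example uses more. Suppose that every string of length $n$ is assigned a day of the week, and consider the statement

> Changing one letter of this word moves its day by at most one, and some such change gives the following day.

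This statement cannot be true of all words (Lemma 12), so it is never common knowledge. It could easily be common knowledge if the messages were the days themselves. One might therefore expect the geometry of finite words to contribute further axioms. Whether it does depends on the language. For any fixed alphabet with at least two letters, we prove the following.

1. Without common knowledge, it contributes none. The Kane–Naumov system with two new axioms, Symmetry and Repetition, is complete for games with words of arbitrary finite length (Theorem 1). In particular, the statement above can be mutual knowledge of any finite order.
2. For formulas of size $s$ and modal depth $m$ that span $w+1$ channels, counterexamples need words of length at most $s^{O(wm)}$. The exponent is optimal up to a constant factor (Theorems 1 and 2).
3. With common knowledge, the game has no recursive axiomatization, even for formulas that mention only two channels (Theorem 3).

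We also consider a fixed word length $n$ with arbitrary finite alphabets. That logic is decidable exactly when $n\le2$ (Theorem 4).

The closest earlier work is by Kudinov, Shapirovsky, and Shehtman [8], who study unimodal logics of Hamming spaces. They relate words of a fixed length $n$ to the product logic $S5^n$, obtaining undecidability in many cases, and our Theorem 4 adapts this idea. They also characterize the logics DB and TB by Hamming distance on *infinite* sequences. Our main results concern finite words of unbounded length. As a by-product, we characterize DB and TB by finite words.

Naumov and Tao [10] extend the logic of [7] from chains to networks. Hamming distance appears in their examples, but their system again describes all protocols. Our completeness proof starts from the canonical construction of [7] and then uses tournaments found by Erdős [2]. The proof of Theorem 3 borrows from discrete homotopy theory [1] the idea of treating triangles and squares as contractible.

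## 2. SYNTAX AND SEMANTICS

Fix a countably infinite set $P$ of *properties*. Unlike in [7], the same property can be applied to different channels. The language of [7] is the fragment in which this never happens.

DEFINITION 1. *For $A\subseteq\mathbb Z$, the set $\Phi(A)$ is the least set that is closed under $\to$ and contains $\bot$, $p_k$, and $\Box_k\varphi$ for all $k\in A$, $p\in P$, and $\varphi\in\Phi(\mathbb Z)$.*

Other Boolean connectives and $\Diamond_k$ are the usual abbreviations. Graphs are simple and undirected. Two vertices are *close*, written $u\approx v$, if they are equal or adjacent. A *walk* is a sequence in which consecutive vertices are close.

DEFINITION 2. *A graph game is a graph together with a set of vertices $\pi(p)$ for each $p\in P$. A run is a walk $r$ indexed by $\mathbb Z$.*

DEFINITION 3. *An alphabet is a set $\Sigma$ with at least two elements. A Telephone game is a graph game on $\Sigma^n$, for a finite $n\ge1$, where two words are adjacent if they differ in exactly one position.*

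DEFINITION 4. *For a run $r$ of a graph game,*

1. $r\nVdash\bot$,
2. $r\Vdash p_k$ *if* $r(k)\in\pi(p)$,
3. $r\Vdash\varphi\to\psi$ *if* $r\nVdash\varphi$ *or* $r\Vdash\psi$,
4. $r\Vdash\Box_k\varphi$ *if* $r'\Vdash\varphi$ *for all runs $r'$ with* $r'(k)=r(k)$.

The truth of $\varphi\in\Phi(A)$ depends only on the restriction of $r$ to $A$. Any finite walk extends to a run by repeating its endpoints. We use both facts without further mention.

A map $g$ between graphs is *continuous* if it preserves $\approx$. It is a *bounded morphism* if, in addition, whenever $v\approx g(x)$ there is $y\approx x$ with $g(y)=v$. To *pull back* a game along $g$ is to interpret each $p$ by $g^{-1}(\pi(p))$.

LEMMA 1. *If a game is pulled back along a bounded morphism $g$, then $r\Vdash\varphi$ if and only if $g\circ r\Vdash\varphi$.*

PROOF. Induction on $\varphi$. For $\Box_k$, note that $g$ maps runs to runs, and that each run with value $g(r(k))$ at $k$ lifts, step by step in both directions, to a run with value $r(k)$ at $k$. □

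For $n\ge n'$, there is a surjective bounded morphism $\Sigma^n\to\{0,1\}^{n'}$: keep the first $n'$ letters and apply a surjection $\Sigma\to\{0,1\}$ to each. Thus it is enough to construct binary examples.

## 3. AXIOMS

The isometries of $\mathbb Z$ are the maps $i\mapsto\pm i+j$. Among them are the shifts $\tau_j(i)=i+j$ and the reflections $\rho_k(i)=2k-i$. For an isometry $\sigma$, the formula $\sigma\varphi$ is obtained by replacing every index $i$ in $\varphi$ with $\sigma(i)$. The first five axioms below are from [7].

1. Distributivity: $\Box_k(\varphi\to\psi)\to(\Box_k\varphi\to\Box_k\psi)$.
2. Reflexivity: $\Box_k\varphi\to\varphi$.
3. Self-Awareness: $\varphi\to\Box_k\varphi$, for $\varphi\in\Phi(\{k\})$.
4. Gateway: $\Box_k\varphi\to\Box_j\varphi$, for $\varphi\in\Phi(A)$ with $k<j\le\min A$ or $\max A\le j<k$.
5. Disjunction: $\Box_k(\varphi\vee\psi)\to\Box_k\varphi\vee\Box_k\psi$, for $\varphi\in\Phi(A)$ and $\psi\in\Phi(B)$ with $\max A\le k\le\min B$.
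6. Symmetry: $\varphi\to\rho_k\varphi$, for $\varphi\in\Phi(\{k\})$.
7. Repetition: $\varphi\to\Diamond_k\tau_j\varphi$, for $\varphi\in\Phi(\{k\})$ and $j=\pm1$.

The notation $\vdash\varphi$ means that $\varphi$ follows from these axioms and propositional tautologies by Modus Ponens and Necessitation (from $\varphi$ infer $\Box_k\varphi$).

## 4. EXAMPLES

We illustrate the system with the formulas from the introduction.

PROPOSITION 1. $\vdash\Box_1p_0\leftrightarrow\Box_1p_2$.

PROOF. Both sides belong to $\Phi(\{1\})$, and $\rho_1$ exchanges them. Apply Symmetry. □

PROPOSITION 2. $\vdash\Box_0p_1\to p_0$.

PROOF. Repetition gives $\vdash\neg p_0\to\Diamond_0\neg p_1$. Take the contrapositive. □

PROPOSITION 3. $\vdash\Box_0p_2\leftrightarrow\Box_0\Box_1p_0$.

PROOF. Gateway gives $\vdash\Box_0p_2\to\Box_1p_2$. Hence $\vdash\Box_0p_2\to\Box_0\Box_1p_2$ by Necessitation, Distributivity, and Self-Awareness. The converse follows from Reflexivity. By Proposition 1, we may replace $\Box_1p_2$ with $\Box_1p_0$. □

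The new axioms matter even in the language of [7]. The formula $\Box_0\Box_1p_0\to\Box_0\Box_{-1}p_0$ is an instance of Symmetry. It fails in a protocol in which channel 0 carries a bit, channel 1 copies it, and channel $-1$ is constant.

## 5. SOUNDNESS

We prove soundness for all graph games. Each of them is a protocol in the sense of [7], so the rules and the first five axioms are sound by [7, Section 5]. Since $r\mapsto r\circ\sigma$ permutes the runs, induction on $\varphi$ gives

$$r\Vdash\sigma\varphi\quad\text{if and only if}\quad r\circ\sigma\Vdash\varphi. \tag{4}$$

LEMMA 2 (SYMMETRY). *If $\varphi\in\Phi(\{k\})$ and $r\Vdash\varphi$, then $r\Vdash\rho_k\varphi$.*

PROOF. The runs $r$ and $r\circ\rho_k$ agree at $k$. Apply (4). □

LEMMA 3 (REPETITION). *If $\varphi\in\Phi(\{k\})$ and $r\Vdash\varphi$, then $r\Vdash\Diamond_k\tau_j\varphi$.*

PROOF. The constant run $r'$ with value $r(k)$ satisfies $\varphi$. Since $r'\circ\tau_j=r'$, it satisfies $\tau_j\varphi$ by (4). □

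## 6. COMPLETENESS

We first refute an unprovable formula in a graph game, and then replace the vertices of the graph by finite words.

### 6.1 Canonical Graph

For a maximal consistent set $X$ and an isometry $\sigma$, define

$$X[k]=\{\varphi\in\Phi(\{0\})\mid\tau_k\varphi\in X\},\qquad X^\sigma=\{\varphi\mid\sigma\varphi\in X\}.$$

Thus $X[k]=Y[k]$ means that $X$ and $Y$ agree on $\Phi(\{k\})$. In this subsection, $X$ and $Y$ range over maximal consistent sets.

LEMMA 4. *The set $X^\sigma$ is maximal consistent, and $X^\sigma[k]=X[\sigma(k)]$.*

PROOF. We have $\sigma\rho_k=\rho_{\sigma(k)}\sigma$ and $\sigma\tau_j=\tau_{\pm j}\sigma$. So isometries map axioms to axioms, up to the order of the disjuncts in Disjunction. They therefore preserve provability, which gives the first claim. Next, $\sigma\tau_k$ equals either $\tau_{\sigma(k)}$ or $\rho_{\sigma(k)}\tau_{\sigma(k)}$. By Symmetry, $\vdash\sigma\tau_k\varphi\leftrightarrow\tau_{\sigma(k)}\varphi$ for each $\varphi\in\Phi(\{0\})$. This gives the second claim. □

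DEFINITION 5. *The vertices of the canonical game are the sets $X[0]$. Let $u\approx v$ if $u=X[0]$ and $v=X[1]$ for some $X$. Let $\pi(p)=\{u\mid p_0\in u\}$.*

LEMMA 5. *The relation $\approx$ is symmetric and reflexive, so it is the closeness relation of a graph. Each function $r_X(k)=X[k]$ is a run.*

PROOF. Lemma 4 applied to shifts shows that the sets $X[k]$ are vertices and that $X[k]\approx X[k+1]$. Applied to $i\mapsto1-i$, it gives symmetry.

For reflexivity, let $u=X[0]$, and suppose that $u\cup\tau_1u$ is inconsistent. Since $u$ is closed under conjunction, $\vdash\varphi\to\neg\tau_1\varphi$ for some $\varphi\in u$. Necessitation, Distributivity, and Self-Awareness give $\Box_0\neg\tau_1\varphi\in X$, contrary to Repetition. Hence $u\cup\tau_1u$ is contained in some $Y$. Since $u$ decides every formula of $\Phi(\{0\})$, we have $Y[0]=Y[1]=u$. □

LEMMA 6. *Every run $r$ of the canonical game equals $r_X$ for some $X$.*

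PROOF. We need $\bigcup_k\tau_kr(k)$ to be consistent. It suffices to find, for each finite interval $[a,b]$, a set $X$ such that $r_X$ agrees with $r$ on $[a,b]$. We use induction on $b$. The case $b=a$ follows from Lemma 4.

Suppose that $X$ works for $[a,b]$. By Definition 5 and Lemma 4, there is $Y$ with $Y[b]=r(b)$ and $Y[b+1]=r(b+1)$. It is enough to show that

$$\bigl(X\cap\Phi([a,b])\bigr)\cup\bigl(Y\cap\Phi(\{b+1\})\bigr)$$

is consistent. Otherwise, $\vdash\neg\varphi\vee\neg\psi$ for some $\varphi$ in the first set and $\psi$ in the second. Necessitation and Disjunction give $\vdash\Box_b\neg\varphi\vee\Box_b\neg\psi$. By Reflexivity, the first disjunct is not in $X$. So the second is in $X$, and hence in $Y$. By Reflexivity, this contradicts $\psi\in Y$. □

LEMMA 7. *$r_X\Vdash\varphi$ if and only if $\varphi\in X$.*

PROOF. Induction on $\varphi$. Only the case $\varphi=\Box_k\psi$ needs an argument. Suppose that $\Box_k\psi\in X$. By Lemma 6, any run that agrees with $r_X$ at $k$ is some $r_Y$ with $Y[k]=X[k]$. Then $\Box_k\psi\in Y$, so $\psi\in Y$ and $r_Y\Vdash\psi$.

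Suppose that $\Box_k\psi\notin X$. Then $(X\cap\Phi(\{k\}))\cup\{\neg\psi\}$ is consistent, by Necessitation, Distributivity, and Self-Awareness. Any $Y$ extending it satisfies $r_Y(k)=r_X(k)$ and $r_Y\nVdash\psi$. □

### 6.2 From Trees to Finite Words

Identify a binary word with the set of positions at which it has a 1. We will read each position as an instruction to take one step in a tree. With infinite words, we could execute instructions from left to right and always append another. A finite word has a last position, so we replace the linear order with a tournament.

Erdős [2] proved that for each $D\ge1$ there is a tournament with $O(D^22^D)$ players in which, for any set of at most $D$ players, some other player beats all of them.

LEMMA 8. *Let $T$ be a finite tree with at least one edge, let $o\in T$, and let $D\ge1$. There are a set $N$ of size $O(|T|D^22^D)$ and a map $f$ from the subsets of $N$ to $T$ such that*

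*(a) $f(\varnothing)=o$;*

*(b) $f(S)$ is adjacent to $f(S\setminus\{i\})$ for each $i\in S$;*

*(c) if $|S|\le D$ and $t$ is adjacent to $f(S)$, then $f(S\cup\{j\})=t$ for some $j\notin S$.*

PROOF. Let $N$ consist of the triples $j=(u,a,b)$, where $u$ is a player of the Erdős tournament and $(a,b)$ is an ordered pair of adjacent vertices of $T$. One triple *beats* another if its player does. A *leader* of $S\subseteq N$ is an element of $S$ that beats all the others. A set has at most one leader, and a singleton has one.

For $j=(u,a,b)$, define $\mu_j:T\to T$ as follows. It sends $b$ to $a$, and it moves every other vertex one step toward $b$. Thus $\mu_j(a)=b$, and $\mu_j(t)$ is always adjacent to $t$. Moreover, $\mu_j$ preserves adjacency. Indeed, if $t$ and $t'$ are adjacent and $t'$ is nearer to $b$, then $\mu_j(t)=t'$, which is adjacent to $\mu_j(t')$.

Put $f(\varnothing)=o$. We define $f(S)$ and verify (b) by induction on $|S|$.

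*Case 1: $S$ has a leader $j$.* Put

$$f(S)=\mu_j(f(S\setminus\{j\})).$$

Then (b) holds for $i=j$. If $i\ne j$, then $j$ is also the leader of $S\setminus\{i\}$, so

$$f(S\setminus\{i\})=\mu_j(f(S\setminus\{i,j\})).$$

The two arguments of $\mu_j$ are adjacent by the induction hypothesis. Hence so are the two values.

*Case 2: $S$ has no leader.* Then $|S|\ge2$. Let $t_i=f(S\setminus\{i\})$ for $i\in S$. For $i\ne j$, the vertices $t_i$ and $t_j$ have the common neighbor $f(S\setminus\{i,j\})$, so their distance is 0 or 2.

We claim that all the $t_i$ have a common neighbor. This is clear if they coincide. Otherwise, let $v$ be the common neighbor of some $t_i\ne t_j$, and consider any $t_l$. At least one of $t_i,t_j$ is off the path from $t_l$ to $v$, and its distance from $t_l$ is $d(t_l,v)+1$. This number must be 2, so $t_l$ is adjacent to $v$. Let $f(S)$ be a common neighbor of the $t_i$.

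To prove (c), choose a player $u$ who beats all players occurring in $S$, and let $j=(u,f(S),t)$. Then $j$ is the leader of $S\cup\{j\}$, and $f(S\cup\{j\})=\mu_j(f(S))=t$. □

THEOREM 1. *There is a constant $c$ with the following property. Let $\varphi$ have at most $s$ subformulas, modal depth at most $m$, and all indices in an interval $I$ of $w+1$ integers, where $s\ge2$ and $m,w\ge1$. If $\nvdash\varphi$, then for every alphabet $\Sigma$ and every $n\ge s^{cwm}$, formula $\varphi$ is false on some run of some Telephone game on $\Sigma^n$.*

PROOF. By Lemma 7, $\varphi$ is false on a run $r_0$ of the canonical game $G$. Put $D=w(m+1)$. We build a tree $T$ and a continuous map $h:T\to G$.

Start with a path $(t_i)_{i\in I}$ with $h(t_i)=r_0(i)$, and let $o$ be its first vertex. Process once each vertex $t$ at distance at most $D-w$ from $o$, including the vertices added along the way. To process $t$, consider each subformula $\Box_k\chi$ of $\varphi$ for which some run $r'$ of $G$ satisfies $r'(k)=h(t)$ and $r'\nVdash\chi$. Choose one such run. Attach a path $(t'_i)_{i\in I}$ in which $t'_k=t$ and all other vertices are new, and put $h(t'_i)=r'(i)$.

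All vertices of $T$ lie within distance $D$ of $o$ and have degree at most $2s+2$. Hence Lemma 8 gives $N$ and $f$ with $|N|=s^{O(wm)}$. The map $g=h\circ f$ is continuous. Pull the canonical game back along $g$ to a Telephone game on $\{0,1\}^N$. Repeated use of (c) gives the following lifting property.

> If $(t'_i)_{i\in I}$ is a path in $T$, $f(S)=t'_k$, and $|S|\le D-w$, then some run $r'$ has $r'(k)=S$ and $f(r'(i))=t'_i$ for all $i\in I$.

*Claim.* Let $\psi$ be a subformula of $\varphi$ of modal depth $d$, and let $r$ be a run with $|r(i)|\le D-wd$ for all $i\in I$. Then $r\Vdash\psi$ if and only if $g\circ r\Vdash\psi$.

We use induction on $\psi$. The atomic and Boolean cases are immediate. Let $\psi=\Box_k\chi$. Every run $r'$ with $r'(k)=r(k)$ satisfies $|r'(i)|\le D-w(d-1)$ on $I$, so the induction hypothesis applies to $r'$ and $\chi$. If such a run refutes $\chi$, then so does $g\circ r'$, and therefore $g\circ r\nVdash\psi$.

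Conversely, suppose that $g\circ r\nVdash\psi$. By (a) and (b), the distance from $o$ to $t=f(r(k))$ is at most $|r(k)|\le D-w$. So a path was attached at $t$ for $\psi$. Lift it to a run $r'$ with $r'(k)=r(k)$. On $I$, the run $g\circ r'$ agrees with a run that refutes $\chi$. Thus $r'\nVdash\chi$ by the induction hypothesis, and $r\nVdash\psi$. This proves the claim.

Lift the initial path of $T$, starting at $\varnothing$. The resulting run $r$ has $|r(i)|\le w=D-wm$ and $g(r(i))=r_0(i)$ for $i\in I$. By the claim, $r\nVdash\varphi$. Lemma 1 transfers this counterexample to $\Sigma^n$ for all $n\ge|N|$. □

COROLLARY 1. *For each alphabet $\Sigma$, a formula is provable if and only if it is true on all runs of all Telephone games over $\Sigma$. Provability is decidable.*

PROOF. Combine soundness with Theorem 1. For decidability, check all interpretations of the properties occurring in the formula on binary words of one computable length. □

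## 7. WORD LENGTH

The exponent in Theorem 1 is optimal up to a constant factor, however large the alphabet is.

THEOREM 2. *Let $w,m\ge1$ and $b\ge\max(2,wm)$. There is an unprovable formula of length $b^{O(1)}$, of modal depth $m+1$, and with indices in $[0,w]$, that is true on all runs of all Telephone games with word length less than $b^{wm}$.*

PROOF. Let $D=wm$, and let $T$ be the tree of sequences over $\{1,\dots,b\}$ of length at most $D$. Take properties $p^{i,a}$ for $1\le i\le D$ and $1\le a\le b$. A vertex *codes* $t\in T$ if it has exactly those properties $p^{i,a}$ for which $t$ has the symbol $a$ in place $i$. Call a vertex *good* if

- it codes some $t\in T$,
- every close vertex codes a sequence close to $t$ in $T$, and
- every child of $t$ is coded by a close vertex.

For $k\in\{0,w\}$, the statement that $r(k)$ is good is expressed by a formula $\theta_k$ of modal depth 1 and length $b^{O(1)}$. Indeed, a Boolean formula under $\Box_k$ can compare, symbol by symbol, the codes on channel $k$ and on a neighboring channel in $[0,w]$.

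Let $\eta$ be the conjunction of "$r(0)$ codes the empty sequence" and

$$\Box_0\Box_w\Box_0\cdots\theta_k,$$

where there are $m$ alternating boxes and $k\in\{0,w\}$ differs from the index of the last one. The second conjunct says that all vertices within distance $D$ of $r(0)$ are good. Formula $\eta$ is satisfiable in a graph game on $T$, so $\nvdash\neg\eta$ by soundness.

Suppose that $r\Vdash\eta$ in a game on $\Sigma^n$. Let $B$ be the ball of radius $D$ around $z=r(0)$, and let $g:B\to T$ be the coding map, which is continuous. Any two words of $B$ are joined by a shortest path of $\Sigma^n$ that stays in $B$: first make the changes that decrease the distance to $z$, then those that preserve it, and then the rest. Hence $g$ does not increase Hamming distances.

Starting from $z$ and using goodness, choose an adjacency-preserving map $\iota:T\to B$ with $g\circ\iota=\mathrm{id}$. Neither map increases distances, so $\iota$ preserves them. Any two edges of $T$ lie on a common path. The image of this path is a shortest path in $\Sigma^n$, which changes no position twice. Thus different edges of $T$ change different positions, and $n\ge b^D$. □

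## 8. COMMON KNOWLEDGE

Add to the language the operator $C$ of common knowledge between channels 0 and 1. Thus $r\Vdash C\varphi$ if $\varphi$ holds on every run reachable from $r$ in finitely many steps, each of which preserves the value of channel 0 or the value of channel 1.

In a connected graph, every run is reachable from every other. Indeed, $r$ is one step from the constant run with value $r(0)$. For $u\approx v$, the constant runs $u$ and $v$ are both one step from the run that switches from $u$ to $v$ between channels 0 and 1. So in a Telephone game, $C\varphi$ says that $\varphi$ holds on all runs.

It is convenient to speak about vertices directly. *Word formulas* are built from properties using Boolean connectives, $\Box$ ("at all close vertices"), and $\mathsf A$ ("at all vertices").

LEMMA 9. *There are computable translations in both directions between formulas with $C$ and word formulas that preserve satisfiability in each connected graph game. Word formulas are translated using only channels 0 and 1, and $C$ is used only to translate $\mathsf A$.*

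PROOF. For $k\in\{0,1\}$, let $t_k$ commute with Boolean connectives, and put

$$t_k(p)=p_k,\qquad t_k(\Box\alpha)=\Box_kt_{1-k}(\alpha),\qquad t_k(\mathsf A\alpha)=Ct_k(\alpha).$$

Then $r\Vdash t_k(\alpha)$ exactly when $\alpha$ holds at $r(k)$.

Conversely, we show by induction that each formula with indices in a finite interval $I$ is equivalent to a Boolean combination of statements "$\alpha$ holds at $r(i)$" with $i\in I$. For $\Diamond_k\psi$, put the translation of $\psi$ in disjunctive normal form. Each disjunct requires some $\alpha_i$ at each $r(i)$. Applying $\Diamond_k$ to it gives the statement that

$$\alpha_k\wedge\Diamond(\alpha_{k+1}\wedge\Diamond(\cdots))\wedge\Diamond(\alpha_{k-1}\wedge\Diamond(\cdots))$$

holds at $r(k)$. For $C\psi$, apply $\mathsf A$ to the word formula that expresses $\Box_k\psi$, for any $k\in I$. Finally, translate $\varphi$ by the word formula that expresses $\Diamond_k\varphi$. □

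Over *all* graph games, the logic with $C$ is decidable. One restricts a game to a connected component, translates by Lemma 9, and takes the smallest filtration, which preserves reflexivity, symmetry, connectedness, and the meaning of $\mathsf A$ (see [4]). Telephone games behave differently, for the following reason.

DEFINITION 6. *A flat labeling of a graph $K$ in a group $\Gamma$ assigns an element $\lambda(u,v)\in\Gamma$ to each ordered pair $u\approx v$, so that $\lambda(u,u)=1$ and the product along each closed walk of four steps is 1.*

Since walks may repeat vertices, the product along shorter closed walks is also 1.

LEMMA 10. *Let $\lambda$ be a flat labeling of a finite graph $K$, and let $g:\Sigma^n\to K$ be continuous. There is a function $F:\Sigma^n\to\Gamma$ with finite range such that $F(y)=F(x)\lambda(g(x),g(y))$ whenever $x\approx y$.*

PROOF. Fix a word $z$. Given a walk from $z$ to $x$, take the product of the labels along its image. By flatness, the product does not change if we delete a trivial step, merge two consecutive changes of the same position, or exchange two consecutive changes of different positions. These operations turn the walk into the one that changes, from left to right, the positions where $z$ and $x$ differ. So the product depends only on $x$. Call it $F(x)$. It is a product of at most $n$ labels, so the range of $F$ is finite. □

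We need one graph with a complicated flat labeling. An *elementary move* inserts or deletes one interior vertex of a walk, provided that the result is a walk.

LEMMA 11. *There are a finite graph $K$, a vertex $u_0$, a flat labeling $\lambda$, and an algorithm that assigns to each Turing machine a closed walk $\gamma$ at $u_0$ such that*

1. *if the machine halts, elementary moves turn $\gamma$ into $(u_0,u_0)$;*
2. *if it does not halt, the product of the labels along $\gamma$ has infinite order.*

PROOF. We use three classical facts [11, Chapters 11 and 12].

- There is a finitely presented group $\Gamma_0$ such that halting is many-one reducible to triviality of words in $\Gamma_0$ (the Novikov–Boone construction).
- Each finitely presented group is the fundamental group of a finite connected simplicial complex.
- The fundamental group of a complex consists of the closed edge paths at a base vertex, modulo replacing $(u,v,v')$ by $(u,v')$ when these vertices lie in one simplex.

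Let $\Gamma$ be the free product of $\Gamma_0$ and an infinite cyclic group $\langle z\rangle$. For $a\in\Gamma_0$, the element $aza^{-1}z^{-1}$ is trivial if $a=1$. Otherwise it has infinite order, by the normal form for free products.

Let $\Delta$ be a finite connected complex with fundamental group $\Gamma$. The vertices of $K$ are the nonempty simplices of $\Delta$, and two are close if one contains the other. The cliques of $K$ form the barycentric subdivision of $\Delta$. Hence $\Gamma$ is the group of closed walks at a vertex $u_0$ of $K$, modulo elementary moves. Fix a walk for each generator of $\Gamma$. Given a machine, compute the corresponding word $a$, and let $\gamma$ be a walk representing $aza^{-1}z^{-1}$.

For each $u$, fix a walk $c_u$ from $u_0$ to $u$, with $c_{u_0}$ trivial. Let $\lambda(u,v)$ be the class of $c_u\,(u,v)\,c_v^{-1}$. The product along a closed walk at $u_0$ is its class, which gives statements 1 and 2.

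It remains to check flatness. The product around three pairwise close vertices is 1. Consider a closed walk $(v_1,v_2,v_3,v_4,v_1)$. If $v_1\approx v_3$ or $v_2\approx v_4$, it splits into two triangles. Otherwise the inclusions along it alternate, so after a rotation both $v_2$ and $v_4$ contain $v_1\cup v_3$. Then $v_1\cup v_3$ is a simplex close to all four vertices, and the walk splits into four triangles. □

We regard $\mathbb Z/7$, the days of the week, as a cycle graph.

LEMMA 12. *If $\delta:\Sigma^n\to\mathbb Z/7$ is continuous, there is no infinite walk along which $\delta$ increases by 1 at every step, or decreases by 1 at every step.*

PROOF. Label the steps of the cycle by $-1$, $0$, or $1$ in the additive group $\mathbb Z$. The sum along a closed walk of four steps is divisible by 7 and is at most 4 in absolute value, so the labeling is flat. The function of Lemma 10 would be strictly monotone along such an infinite walk, but its range is finite. □

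Let $\gamma=(u_0,\dots,u_\ell)$, with $\ell\ge1$, be a closed walk in $K$, and put $u_{\ell+1}=u_0$. Take properties for *colors* in $K$, for *days* in $\mathbb Z/7$, and for *marks* $0,\dots,\ell+1$. One can compute a word formula $\alpha_\gamma$ that says the following.

(i) Each vertex $x$ has exactly one color $g(x)$ and exactly one day $\delta(x)$, and both maps are continuous.

(ii) Some vertex has mark 0.

(iii) Each vertex with mark $i$ has color $u_i$.

(iv) Each vertex $x$ with mark $i$ is close to a vertex $y$ that has mark $i$ or $i+1$ (modulo $\ell+2$) and satisfies $\delta(y)=\delta(x)+1$ if $i\le\ell$, and $\delta(y)=\delta(x)-1$ if $i=\ell+1$.

The marks trace $\gamma$ repeatedly. They may pause, but the days prevent them from pausing forever.

LEMMA 13. *If $\alpha_\gamma$ holds in a Telephone game, then the product $\lambda(\gamma)$ of the labels along $\gamma$ has finite order.*

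PROOF. Start from (ii) and apply (iv) repeatedly. This gives an infinite walk $x_0,x_1,\dots$ with a chosen mark at each step. By Lemma 12, the chosen mark is not eventually constant. So the marks go around their cycle infinitely often.

Suppose that the $k$-th round is completed at $x_j$. By (iii), the colors of $x_0,\dots,x_j$ traverse $\gamma$ exactly $k$ times, apart from trivial steps. For the function $F$ of Lemma 10, we get $F(x_j)=F(x_0)\lambda(\gamma)^k$. Since $F$ has finite range, two powers of $\lambda(\gamma)$ coincide. □

LEMMA 14. *If elementary moves turn $\gamma$ into $(u_0,u_0)$, then $\alpha_\gamma$ holds in some Telephone game over any given alphabet.*

PROOF. Let $\gamma=\gamma_0,\dots,\gamma_M=(u_0,u_0)$ be the successive walks. Repeating the last one if necessary, assume that $M\ge1$.

Treat the entries of these walks as tokens, each insertion creating a new token. List all tokens that ever occur, starting with those of $\gamma_0$ and placing each new token immediately after its left neighbor in the current walk. The resulting order agrees with the order within every $\gamma_j$. Number the tokens $0,\dots,L$. Tokens 0 and $L$ are the endpoints and are never deleted.

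We first satisfy (i)–(iv) on the grid graph $[0,L]\times[0,M]$, with horizontal and vertical edges. Let $g(a,j)$ be the vertex carried by the last token of $\gamma_j$ whose number is at most $a$. Row $j$ is then $\gamma_j$ with repetitions. Two consecutive rows differ only where one uses the inserted or deleted token and the other uses its left neighbor. These tokens carry close vertices, so $g$ is continuous. The left, right, and top sides have color $u_0$. Put $\delta(a,j)=a+j\bmod7$.

Only boundary points are marked:

- $(a,0)$ has mark $i$ if its color comes from the token $u_i$ of $\gamma_0$;
- $(L,j)$ has mark $\ell$ for $0<j<M$;
- the points $(a,M)$, and the points $(0,j)$ with $j>0$, have mark $\ell+1$.

Conditions (i)–(iii) hold. For (iv), let $y$ be the next boundary point counterclockwise. The day increases along the bottom and right sides and decreases along the top and left sides, as required.

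Map $\{0,1\}^{L+M}$ onto the grid by counting the 1s in the first $L$ positions and in the last $M$ positions. This is a surjective bounded morphism, as is the letterwise map $\Sigma^{L+M}\to\{0,1\}^{L+M}$. Pulling back along such maps preserves (i)–(iv). □

THEOREM 3. *For each alphabet $\Sigma$, the set of formulas with $C$ that are true on all runs of all Telephone games over $\Sigma$ is $\Pi^0_1$-hard, and hence not recursively enumerable. This holds already for formulas that mention only channels 0 and 1. If $\Sigma$ is finite, the set is $\Pi^0_1$-complete.*

PROOF. By Lemmas 11, 13, and 14, a machine halts if and only if its formula $\alpha_\gamma$ holds in some Telephone game over $\Sigma$. By Lemma 9, it fails to halt if and only if $\neg t_0(\alpha_\gamma)$ is valid. If $\Sigma$ is finite, then so are the games, and counterexamples can be enumerated and checked using Lemma 9. □

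## 9. WORDS OF FIXED LENGTH

The game in [7] uses four-letter words. If a finite alphabet is fixed as well, there is only one finite graph, and validity is decidable. We now fix the length and vary the alphabet, following the connection with $S5^n$ made in [8].

THEOREM 4. *Fix $n$. The set of formulas without $C$ that are true on all runs of all Telephone games with $n$-letter words over finite alphabets is decidable if $n\le2$ and $\Pi^0_1$-complete if $n\ge3$.*

PROOF. On $\Sigma^n$, the operator $\mathsf A$ is definable as $\Box^n$. By Lemma 9, we may consider satisfiability of word formulas.

Read properties as $n$-ary predicates on $\Sigma$, and read $\Box\alpha$ as $\bigwedge_i\forall x_i\,\alpha$. For $n\le2$, this is a translation into two-variable first-order logic, which is decidable and has the finite model property [9]. Equality is not used, so a one-element model can be doubled.

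Let $n\ge3$. Counterexamples can be enumerated, so only hardness remains. Properties $e^1,\dots,e^n$ define a map $g:\Sigma^n\to\{0,1\}^n$, and a word formula can say that $g$ is a bounded morphism. Assume that it is.

A *line* consists of all words obtained from a given word by varying a given position. Its image is contained in an edge. Each word lies on $n$ lines, and its image has $n$ neighbors. So exactly one bit of $g$ varies along each line, and the lines through a word vary different bits.

Suppose that $x$ and $y$ lie on a line and that $g(x)$ and $g(y)$ differ in bit $a$. Making the same change to $x$ and $y$ in another position affects bit $a$ of neither image. Hence parallel lines vary the same bit, and we may assume that position $a$ varies bit $a$. Put

$$\langle a\rangle\alpha=(e^a\wedge\Diamond(\neg e^a\wedge\alpha))\vee(\neg e^a\wedge\Diamond(e^a\wedge\alpha)).$$

Then $\langle a\rangle\alpha\vee\langle a\rangle\langle a\rangle\alpha$ expresses $\exists x_a\,\alpha$. In particular, we can say that a property depends only on specified positions.

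Write $x,y,z$ for the first three letters. Given a finite set of Wang tiles, use properties to describe a tile $t(x,y)$, edge colors $H(z,y)$ and $V(x,z)$, and relations $S(x,z)$, $E(x,z)$, $S'(y,z)$, $E'(y,z)$. Require that

- $\forall x\exists z\,S$, $\ \forall z\exists x\,E$, $\ \forall y\exists z\,S'$, and $\forall z\exists y\,E'$;
- $H(z,y)$ is the right color of $t(x,y)$ whenever $S(x,z)$, and its left color whenever $E(x,z)$;
- $V(x,z)$ is the top color of $t(x,y)$ whenever $S'(y,z)$, and its bottom color whenever $E'(y,z)$.

If these conditions hold over a finite alphabet, there is a periodic sequence $(x_i)_{i\in\mathbb Z}$ with $\exists z\,(S(x_i,z)\wedge E(x_{i+1},z))$ for all $i$. There is a similar sequence $(y_j)$ for $S'$ and $E'$. Then $t(x_i,y_j)$ is a doubly periodic tiling of the plane.

Conversely, a tiling with period $q\ge2$ in both directions gives a model over $\Sigma=\mathbb Z/q$. Let $S,S'$ be the successor relation and $E,E'$ be equality. Let $H$ and $V$ give the left and bottom colors of the tiles, and let $e^a$ say that letter $a$ is 0. Halting reduces to the existence of a doubly periodic tiling [6]. □

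## 10. CONCLUSIONS

### 10.1 Unimodal Logics of Finite Cubes

Lemma 8 also shows that the unimodal logic of the cubes $\{0,1\}^n$, $n\ge1$, is TB for the relation $\approx$ and DB for adjacency. Here TB is the logic of reflexive symmetric frames, and DB is the logic of serial symmetric frames.

Soundness is clear. For completeness, take a model of a consistent formula of modal depth at most $D$, where $D\ge1$. Unravel it to depth $D$, keeping at each node of smaller depth at least one child and one witness for each relevant diamond. The formula holds at the root of the resulting finite tree, under closeness or adjacency respectively. Conditions (b) and (c) are the forth and back conditions for $f$ within distance $D$ of $\varnothing$. So the formula holds at $\varnothing$ in the pulled-back model.

### 10.2 Exact Simulation

Lemma 8 simulates a tree only near one word. Which finite connected graphs are images of an *entire* finite cube under a bounded morphism? Grids are, by the proof of Lemma 14. The seven-cycle is not, by Lemma 12, which is a version of the familiar height-function argument on cubes (compare [3]). We do not know whether every finite tree is such an image, or whether the class of these images is decidable. In the terminology of [5], these are questions about locally surjective homomorphisms of reflexive graphs.
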